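# Boosting Variational Inference in High Dimension: the Optimal Number of Components for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting variational inference approximates a posterior by a mixture that grows one component at a time. Locatello, Khanna, Ghosh and Rätsch gave an explicit convergence rate and left open whether it says anything in high dimension. We answer this question for log-concave posteriors on $\mathbb R^d$. In high dimension, boosting with untruncated Gaussians reaches reverse KL divergence $\varepsilon$ from any posterior of condition number $\kappa$ with $(C\kappa d/\varepsilon)^{d/4}$ components. With $(Cd/\varepsilon)^{d/2}$ components it reaches squared Hellinger distance $\varepsilon$ from any log-concave posterior. The first bound for $2\le\kappa\le d$, and the second in general, are optimal up to logarithmic factors in the base. The lower bounds hold for every algorithm and every component family of polynomial metric entropy, including all Gaussians and all product densities. The worst-case cost of mixture variational inference is therefore superexponential in the dimension, already at condition number 2.

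## 1 Introduction

Variational inference replaces an intractable posterior by the closest member of a tractable family. Boosting [2, 3] enlarges the family during the optimization by adding components to a mixture. Its appeal is that more computation should give any desired accuracy. The basic question is how many components this takes.

Locatello et al. [1] identified boosting with the Frank-Wolfe algorithm and proved an $O(1/T)$ rate after $T$ iterations. For Gaussian components, they truncate all densities to a compact set $\mathsf A$ and assume that the truncated posterior is an exact mixture of components with variance at least $\sigma_{\min}^2$. Their constant contains $\exp(\operatorname{diam}(\mathsf A)^2/2\sigma_{\min}^2)$ and further dimension-dependent factors. They attribute the explicit dependence on the dimension to the $L^2$ geometry of the proof, and suggest that another distance may give better rates.

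We determine the worst-case number of components for log-concave posteriors, with no truncation and no mixture assumption. For large $d$, $e^{-c\sqrt d}\le\varepsilon\le c$ and $\ell=\log(d/\varepsilon)$, the results are as follows.

| Posterior | Error | Boosting needs at most | Any method needs at least |
|---|---|---|---|
| condition number $2\le\kappa\le d$ | KL or $H^2$ | $(C\kappa d/\varepsilon)^{d/4}$ | $(c\kappa d/(\varepsilon\ell^3))^{d/4}$ |
| arbitrary log-concave | $H^2$ | $(Cd/\varepsilon)^{d/2}$ | $(cd/(\varepsilon\ell))^{d/2}$ |

In this range, the optimal errors with $T$ components are thus $\kappa d\,T^{-4/d}$ and $d\,T^{-2/d}$, up to powers of $\ell$. Our contributions are:

- We decompose every log-concave density into pieces that are nearly Gaussian, with control on their volume (Theorem 2).
- We prove the upper bounds for greedy boosting, even with a very inexact inner solver (Theorem 3). The first also holds for Frank-Wolfe with a linear oracle (Theorem 4).
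- We prove the lower bounds for all component families of moderate complexity (Theorem 5).

### 1.1 Related work

The Frank-Wolfe analysis of [1] was developed further in [4, 5, 6]. These rates compare the iterate with the best element of a convex hull and depend on a curvature constant. Campbell and Li [7] prove convergence for a Hellinger version of boosting, with target-dependent constants.

Huix et al. [9] adapt the greedy argument of Li and Barron [8] to reverse KL. For targets that are exact Gaussian location mixtures, they obtain $O(\log T/T)$ times a $\chi^2$-type constant. We also use the device of [8], which is to average one greedy step over a random component. Ma, Wu and Yang [10] give sharp approximation rates for one-dimensional Gaussian location mixtures. Approximation of smooth densities in fixed dimension is classical; see [11].

The standard high-dimensional obstruction is that $T$ components improve on the best single one by at most $\log T$ nats [12, 13]. A single Gaussian always achieves $\frac d2\log\kappa$, so for bounded $\kappa$ this yields at most an exponential lower bound.

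Our decomposition uses Eldan's original stochastic localization [14]. Localization has been used to obtain low-entropy mixtures of nearly product measures [15, 16], and Gaussian mixture approximations of measures with small log-Sobolev deficit [17]. Lemma 1 is related to the stability theorem of De Philippis and Figalli [18]. The hard posteriors are inspired by Nazarov's random polytopes [19] and their use in learning theory [20].

Section 2 fixes the setting, Section 3 gives the decomposition, and Sections 4 and 5 state the upper and lower bounds. The proofs are in the appendices.

**Notation.** The letters $c,C$ denote positive universal constants, which may change from line to line. We write $\nu$ for the standard Gaussian, $\mathcal G$ for the set of nondegenerate Gaussian densities on $\mathbb R^d$, and $q[\varphi]=\int\varphi\,\mathrm dq$. We identify a density with its measure.

## 2 Variational Inference Problem Setting

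The posterior is a probability density $p=e^{-V}$ on $\mathbb R^d$, and $V_0=\inf V$. Let $\mathcal P_\infty$ be the class of all log-concave densities. For $1\le\kappa<\infty$, write $p\in\mathcal P_\kappa$ if there is $\alpha>0$ such that both $V-\frac\alpha2|z|^2$ and $\frac{\kappa\alpha}2|z|^2-V$ are convex. For example, Bayesian logistic regression with a Gaussian prior has a posterior in some $\mathcal P_\kappa$.

We consider the objectives
$$\mathrm{KL}(q\|p)=\int q\log\frac qp,\qquad H^2(q,p)=1-\int\sqrt{qp}.$$
They satisfy $\mathrm{KL}\ge2H^2$. On $\mathcal P_\infty$ we use $H^2$, since every Gaussian mixture has infinite KL divergence from a compactly supported posterior.

## 3 Localized Densities for Variational Inference

A strongly log-concave density whose variance is almost maximal is almost Gaussian.

**Lemma 1.** *Let $\mu\propto e^{-|z|^2/2-U(z)}$ have mean zero, where $U:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex. Put $\Delta=d-\mu[|z|^2]$. Then $H^2(\nu,\mu)\le2\Delta$. If $\nabla U$ is $\beta$-Lipschitz on $\mathbb R^d$, then also $\mathrm{KL}(\nu\|\mu)\le3\beta\Delta$.*

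Stochastic localization splits $p$ into pieces for which both $\beta$ and the mean of $\Delta$ decay like $e^{-t}$. The entropy of a piece falls by about $td/2$.

**Theorem 2.** *Let $p\in\mathcal P_\kappa$ with $\kappa<\infty$, or let $p$ be log-concave with compact support. For each $t>0$ there are a random density $p_t$, a random $s\in\mathcal G$ and a real random variable $M$ such that:*

1. *$\mathbb Ep_t=p$ and $\mathbb EH^2(s,p_t)\le2de^{-t}$.*
2. *If $p\in\mathcal P_\kappa$, then $\mathbb E\,\mathrm{KL}(s\|p_t)\le3\kappa de^{-2t}$.*
3. *$\sup_z\log s(z)\le\frac{d(t+1)}2-V_0+M$, and $\mathbb Ee^{\lambda M}\le e^{\lambda^2td/2}$ for all $\lambda$.*

## 4 Boosting for Log-Concave Densities

Let $f$ be one of the two objectives, and let $\delta\in(0,1]$ be an accuracy parameter.

**Algorithm 1 (greedy boosting).** Start from $q^0\in\mathcal G$. At iteration $k$, add one Gaussian component and choose mixture weights so that
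$$f(q^k)-f(q^{k+1})\ \ge\ \delta\sup_{s\in\mathcal G,\ \gamma\in[0,1]}\Big[f(q^k)-f\big((1-\gamma)q^k+\gamma s\big)\Big].$$

For KL, this is the joint optimization of component and weight in [3], solved approximately. Fully corrective weight updates are allowed. The condition does not involve the normalizing constant of $p$.

**Theorem 3.** *Let $d\ge1$ and $0<\varepsilon<1$. Algorithm 1 satisfies*
$$f(q^T)\le\varepsilon+e^{-\delta T/N}f(q^0)\qquad\text{for all }T\ge0$$
*in each of the following cases:*

*(a) $p\in\mathcal P_\kappa$, $f=\mathrm{KL}(\cdot\|p)$ and $N=(C\kappa d/\varepsilon)^{d/4+6\sqrt d}$;*

*(b) $p\in\mathcal P_\infty$, $f=H^2(\cdot,p)$ and $N=(Cd/\varepsilon)^{d/2+6\sqrt d}$.*

**Discussion:** If the logarithm of the base is $O(\sqrt d)$, the term $6\sqrt d$ only changes $C$. So does taking $\delta=2^{-d}$. An exponentially small fraction of the best available improvement is enough.

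### 4.1 Frank-Wolfe with a Linear Oracle

As in [1], a linear oracle needs constraints on the means and the determinants. We do not truncate the densities. For $p\in\mathcal P_\kappa$ and $v>0$, let
$$\mathcal A_v=\Big\{\mathcal N(a,\Sigma):\ \Sigma\preceq\tfrac1{\kappa\alpha}I,\ \ \det\Sigma\ge v,\ \ V(a)-V_0\le2\log\tfrac{7\cdot2^d}\varepsilon\Big\}.$$

**Algorithm 2 (Frank-Wolfe).** Start from $q^1=s_1=\mathcal N(\arg\min V,I/\alpha)$. At iteration $k$, find $s_{k+1}\in\mathcal A_v$ minimizing $s[\log(q^k/p)]$ to additive accuracy $\varepsilon/7$. Set $q^{k+1}=\frac k{k+1}q^k+\frac1{k+1}s_{k+1}$.

**Theorem 4.** *Let $0<\varepsilon<1$, $p\in\mathcal P_\kappa$ and $\kappa\le d/\varepsilon$. There is an explicit $v=v(d,\kappa,\varepsilon,V_0)$ for which Algorithm 2 satisfies $\mathrm{KL}(q^T\|p)\le\varepsilon$ for all $T\ge(C\kappa d/\varepsilon)^{d/4+6\sqrt d}$.*

## 5 Lower Bounds for General Component Families

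Let $\mathcal A$ be any family of densities on $\mathbb R^d$. Some limit on its size is necessary, since it could otherwise contain every posterior. Define
$$\operatorname{dist}(s,s')=\sup_\varphi|s[\varphi]-s'[\varphi]|,$$
where $\varphi:\mathbb R^d\to[0,1]$ ranges over the 1-Lipschitz functions that vanish for $|z|\ge d$. Suppose that $\mathcal A$ is covered by at most $e^P$ balls of radius $(\varepsilon/d)^3$ for this distance, centered at arbitrary probability measures. Put
$$L=\log\big((2+P)d/\varepsilon\big).$$

**Theorem 5.** *There are universal $d_0,\varepsilon_0,c>0$ such that the following holds whenever $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $L\le\sqrt d$.*

*(a) For each $2\le\kappa\le d$, some $p\in\mathcal P_\kappa$ satisfies $H^2(q,p)>\varepsilon$ for every mixture $q$ of at most $\big(c\kappa d/(\varepsilon L^3)\big)^{d/4}$ members of $\mathcal A$.*

*(b) Some $p\in\mathcal P_\infty$ satisfies $H^2(q,p)>\varepsilon$ for every mixture $q$ of at most $\big(cd/(\varepsilon L)\big)^{d/2}$ members of $\mathcal A$.*

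**Corollary 6.** *One can take $L\le C\log(d/\varepsilon)$ for the family of all Gaussians and for the family of all product densities. This gives the table in Section 1. Moreover, fix $\varepsilon\le\varepsilon_0$, and let $T^\star$ be the smallest number of Gaussians that suffices to approximate each $p\in\mathcal P_\kappa$ with $H^2\le\varepsilon$. Uniformly in $2\le\kappa\le\infty$,*
$$\log T^\star=\frac d4\log\big(d\min\{\kappa,d\}\big)+O(d\log\log d).$$
*For $2\le\kappa\le d$, the same formula holds for reverse KL.*

**Discussion:** The family enters only through the double logarithm of its covering number. Any family with polynomially many parameters in the unit cube, and with Lipschitz constant $\exp(\mathrm{poly}(d/\varepsilon))$ in those parameters, also has $L=O(\log(d/\varepsilon))$. In the worst case, more expressive components of this kind cannot improve on Gaussians beyond logarithmic factors in the base.

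The hard posterior slightly favors the holes of a random point configuration. A component that is spread out cannot concentrate on those holes. The mixture must therefore reproduce them with mass confined to small balls, and many such balls are needed to cover the posterior.

## 6 Conclusion

For log-concave posteriors, boosting uses essentially the smallest possible number of components in the worst case. At fixed small accuracy, this number is $d^{(1/4+o(1))d}$ for bounded $\kappa\ge2$, and $d^{(1/2+o(1))d}$ with no conditioning assumption. Our upper bounds count components and oracle calls; they do not bound the cost of the nonconvex inner problem. The logarithmic factors and the exact reverse KL rate for $\kappa>d$ remain open.

## References

[1] F. Locatello, R. Khanna, J. Ghosh, G. Rätsch. Boosting variational inference: an optimization perspective. AISTATS, 2018.

[2] F. Guo, X. Wang, K. Fan, T. Broderick, D. Dunson. Boosting variational inference. arXiv:1611.05559.

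[3] A. Miller, N. Foti, R. Adams. Variational boosting: iteratively refining posterior approximations. ICML, 2017.

[4] F. Locatello, G. Dresdner, R. Khanna, I. Valera, G. Rätsch. Boosting black box variational inference. NeurIPS, 2018.

[5] G. Dresdner, S. Shekhar, F. Pedregosa, F. Locatello, G. Rätsch. Boosting variational inference with locally adaptive step-sizes. arXiv:2105.09240.

[6] B. Guha, A. Bhattacharya, D. Pati. Statistical guarantees and algorithmic convergence issues of variational boosting. arXiv:2010.09540.

[7] T. Campbell, X. Li. Universal boosting variational inference. NeurIPS, 2019.

[8] J. Li, A. Barron. Mixture density estimation. NeurIPS, 1999.

[9] T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. ICML, 2024.

[10] Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

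[11] W. Shen, S. Tokdar, S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. Biometrika, 2013.

[12] T. Jaakkola, M. Jordan. Improving the mean field approximation via the use of mixture distributions. Learning in Graphical Models, 1998.

[13] H. Li, Y. Golub, X. Lu. Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

[14] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[15] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. PTRF, 2020.

[16] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.

[17] R. Eldan, J. Lehec, Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. Ann. IHP Probab. Stat., 2020.

[18] G. De Philippis, A. Figalli. Rigidity and stability of Caffarelli's log-concave perturbation theorem. Nonlinear Analysis, 2017.

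[19] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. GAFA Seminar, 2003.

[20] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.

[21] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

[22] C. Villani. Topics in Optimal Transportation. AMS, 2003.

[23] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[24] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. High Dimensional Probability VII, 2016.

[25] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math., 2003.

## A Proof of Lemma 1

We use two standard facts about any $\mu\propto e^{-U}\nu$ with $U$ convex.

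- The Brenier map $R$ from $\nu$ to $\mu$ is 1-Lipschitz [21]. Almost everywhere, $\nabla R$ is symmetric, $0\preceq\nabla R\preceq I$, and $\nu(z)=\mu(R(z))\det\nabla R(z)$ [22].
- Talagrand's inequality $W_2^2(q,\mu)\le2\,\mathrm{KL}(q\|\mu)$ holds for every $q$ [22].

Expectations in this proof are over $z\sim\nu$. Let $S(z)=z-R(z)$, and let $\lambda_i\in[0,1]$ be the eigenvalues of $\nabla S$. Both $R$ and $S$ have mean zero. The Gaussian Poincaré inequality gives
$$d-\Delta=\mathbb E|R|^2\le\mathbb E\sum_i(1-\lambda_i)^2\le d-\mathbb E\sum_i\lambda_i.$$
Applying it also to $S$, we obtain
$$\mathbb E|S|^2\le\mathbb E\sum_i\lambda_i^2\le\Delta.\tag{1}$$

*Hellinger bound.* Put $\Xi=\langle z,S\rangle-\operatorname{div}S$ and $J=\prod_i((1-\lambda_i)e^{\lambda_i})^{1/2}$. Gaussian integration by parts gives $\mathbb E\Xi=0$ and $\mathbb E\Xi^2=\mathbb E|S|^2+\mathbb E\sum_i\lambda_i^2\le2\Delta$. Also $1\ge J\ge J^2\ge1-\sum_i\lambda_i^2$, so $\mathbb E(1-J)^2\le\mathbb E(1-J)\le\Delta$.

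Change variables by $R$, and use $e^u\ge1+u$ and $\mathbb E[J\Xi]=-\mathbb E[(1-J)\Xi]$:
$$\int\sqrt{\nu\mu}=\mathbb E\big[Je^{\Xi/2-|S|^2/4}\big]\ge1-\Delta-\tfrac12\sqrt{\Delta\cdot2\Delta}-\tfrac\Delta4\ge1-2\Delta.$$

*KL bound.* Let $D(z)=U(z)-U(0)-\langle\nabla U(0),z\rangle\ge0$. Smoothness gives $|\nabla D|^2\le2\beta D$, so $\sqrt D$ is $\sqrt{\beta/2}$-Lipschitz. By convexity, centering and integration by parts,
$$\mu[D]\le\mu[\langle\nabla D,z\rangle]=\mu[\langle\nabla U,z\rangle]=\Delta.$$
Let $\mathcal J=\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\mu\|\nu)$ and $w=W_2(\nu,\mu)$. Both measures are centered, so $\mathcal J=\nu[D]-\mu[D]$. An optimal coupling gives $\sqrt{\nu[D]}\le\sqrt{\mu[D]}+w\sqrt{\beta/2}$. We have $w^2\le\Delta$ by (1), and $w^2\le\mathcal J$ by Talagrand's inequality for $\mu$ and for $\nu$. Hence
$$\mathcal J\le w\sqrt{2\beta\Delta}+\tfrac\beta2w^2\le\tfrac12\mathcal J+\beta\Delta+\tfrac12\beta\Delta,$$
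and $\mathcal J\le3\beta\Delta$. ∎

## B Proof of Main Results

### B.1 Proof of Theorem 2

We use two further facts. A density proportional to $e^{-U-z^\top Bz/2}$, with $U$ convex and $B\succ0$, has covariance at most $B^{-1}$ [23]. Every log-concave density $\mu$ on $\mathbb R^d$ satisfies $\operatorname{Var}_\mu(\log\mu)\le d$ [24].

Take $\alpha$ from the definition of $\mathcal P_\kappa$, or $\alpha=0$ in the compactly supported case. Let $U=V-\alpha|z|^2/2$. Eldan's process [14, Section 2] is
$$p_t(z)\propto\exp\big(-U(z)+\langle\theta_t,z\rangle-\tfrac12z^\top B_tz\big),$$
$$\mathrm d\theta_t=A_t^{-1}a_t\,\mathrm dt+A_t^{-1/2}\mathrm dW_t,\qquad\mathrm dB_t=A_t^{-1}\mathrm dt,\qquad\theta_0=0,\quad B_0=\alpha I.$$
Here $W$ is a Brownian motion, and $a_t,A_t$ are the mean and covariance of $p_t$. The moments and the entropy of $p_t$ are smooth functions of $(\theta,B)$ near $\{B\succeq\alpha I\}$, so a local solution exists. With $\xi=A_t^{-1/2}(z-a_t)$, Itô's formula gives
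$$\mathrm dp_t(z)=p_t(z)\langle\xi,\mathrm dW_t\rangle,\qquad\mathrm da_t=A_t^{1/2}\mathrm dW_t,$$
$$\mathrm dA_t=A_t^{1/2}\,p_t\big[\xi\xi^\top\langle\xi,\mathrm dW_t\rangle\big]\,A_t^{1/2}-A_t\,\mathrm dt.\tag{2}$$

The solution does not explode. Indeed, $A_t$ is bounded above, by strong log-concavity or by compactness of the support. The Itô coefficients of $\log\det A_t$ are polynomials in the third moments of an isotropic log-concave vector, so they are bounded in terms of $d$. Thus $a_t$ and $A_t^{-1}$ stay bounded on bounded time intervals, almost surely.

Each $p_t(z)$ is a nonnegative local martingale, so $\mathbb Ep_t\le p$. Both sides integrate to one, so they are equal almost everywhere.

*Items 1 and 2.* Let $s=\mathcal N(a_t,B_t^{-1})$ and $\Delta_t=d-\operatorname{tr}(A_tB_t)\in[0,d]$. By (2), the drift of $\Delta_t$ is $\operatorname{tr}(A_tB_t)-d=-\Delta_t$. So $e^t\Delta_t$ is a local martingale that is bounded on bounded intervals, and
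$$\mathbb E\Delta_t=e^{-t}\Delta_0\le de^{-t}.$$
Also $\frac{\mathrm d}{\mathrm dt}B_t=A_t^{-1}\succeq B_t$, so $B_t\succeq e^t\alpha I$.

The map $z\mapsto B_t^{1/2}(z-a_t)$ sends $s$ to $\nu$. It sends $p_t$ to a density as in Lemma 1, with $\Delta=\Delta_t$ and, if $p\in\mathcal P_\kappa$, with $\beta=\kappa e^{-t}$. Both items follow.

*Item 3.* Let $M_t=\int p_t\log p_t-\int p\log p-td/2$. Since $p_t[\xi]=0$ and $p_t[|\xi|^2]=d$, Itô's formula gives
$$\mathrm dM_t=\big\langle p_t[\xi\log p_t],\mathrm dW_t\big\rangle.$$
The coordinates of $\xi$ are centered and orthonormal in $L^2(p_t)$. By Bessel's inequality, $|p_t[\xi\log p_t]|^2\le\operatorname{Var}_{p_t}(\log p_t)\le d$. Hence $\mathbb Ee^{\lambda M_t}\le e^{\lambda^2td/2}$.

Finally, Gaussians maximize entropy for a given covariance, so
$$\sup\log s=\tfrac12\log\det\tfrac{B_t}{2\pi}\le-\tfrac12\log\det(2\pi A_t)\le\int p_t\log p_t+\tfrac d2.$$
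Use $\int p\log p\le-V_0$ and take $M=M_t$. ∎

### B.2 Proof of Theorem 3

It suffices to find $\gamma\in[1/N,1]$ such that every finite Gaussian mixture $q$ satisfies
$$\inf_{s\in\mathcal G}f(q_s)\le(1-\gamma)f(q)+\gamma\varepsilon,\qquad q_s:=(1-\gamma)q+\gamma s.\tag{3}$$
The best improvement is then at least $(f(q)-\varepsilon)_+/N$. This gives $f(q^{k+1})-\varepsilon\le(1-\delta/N)(f(q^k)-\varepsilon)$, and the theorem follows.

*A bound on $s/p$.* For $0<\lambda\le1$, convexity gives $e^{-\lambda V(z)-(1-\lambda)V(z_0)}\le p(\lambda z+(1-\lambda)z_0)$. Integrate in $z$ and let $V(z_0)\to V_0$:
$$\int e^{-V_0-\lambda(V-V_0)}\le\lambda^{-d}.\tag{4}$$
Given $t>0$ and $\eta\in(0,1)$, take $p_t,s,M$ from Theorem 2 and set
$$m_1=\sqrt d\Big(\frac t2+\log\frac{\sqrt d}\eta\Big),\qquad m_2=2\log\frac{2^d}\eta,\qquad K=e^{d(t+1)/2+m_1+m_2}.$$
Let $G=V-V_0-m_2$. Item 3 with $\lambda=d^{-1/2}$, and (4) with $\lambda=1/2$, give
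$$\mathbb P(M>m_1)\le\eta,\qquad\mathbb E(M-m_1)_+\le\eta,\qquad p[e^{G/2}]\le\eta,\tag{5}$$
$$\log\frac s{Kp}\le(M-m_1)+G.\tag{6}$$
Since $(\sqrt d)^{\sqrt d}\le e^d$, we also have
$$K\le18^d\,e^{t(d+\sqrt d)/2}\,\eta^{-\sqrt d-2}.\tag{7}$$

*Part (a).* Take $\eta=\varepsilon/7$, $e^{2t}=3\kappa d/\eta$ and $\gamma=\eta/K$. By (7),
$$1/\gamma\le(C\kappa d/\varepsilon)^{d/4+5\sqrt d}.\tag{8}$$
By joint convexity of KL, the density $\bar q=\mathbb Es$ satisfies $\mathrm{KL}(\bar q\|p)\le\eta$.

Write $f(q_s)=(1-\gamma)q[\log(q_s/p)]+\gamma s[\log(q_s/p)]$. The first integral equals $f(q)-\mathrm{KL}(q\|q_s)$, which is at most $f(q)$. For the second, use
$$\frac{q_s}p\le\Big(\frac qp+\eta\Big)\max\Big\{1,\frac s{Kp}\Big\}$$
and (6) to obtain
$$\mathbb E\,s[\log(q_s/p)]\le\bar q[\log(q/p+\eta)]+\mathbb E(M-m_1)_++\bar q[G_+].$$
Now apply the entropy inequality $\bar q[\psi]\le\mathrm{KL}(\bar q\|p)+\log p[e^\psi]$. It bounds the first term by $2\eta$. With $\psi=G_+/2$ and (5), it bounds the third by $4\eta$. The second is at most $\eta$. The total is at most $\varepsilon$, which proves (3).

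*Part (b).* Take $\eta=\varepsilon/6$, $e^t=2d/\eta$ and $\gamma=\eta^2/K$. By (7), $1/\gamma\le N$. This $\gamma$ does not depend on $p$, and conditioning $p$ on a large ball changes $H^2(\cdot,p)$ by a uniformly small amount. It therefore suffices to prove (3) for compactly supported $p$.

Let $s'=\min\{s,Kp\}$ and $q'=\mathbb Es'$. By (6), $s'=s$ outside the random set $\Omega=\{z:M>m_1\text{ or }G(z)>0\}$. By (5), $\mathbb Ep_t(\Omega)\le2\eta$. Since $\mathbb E\|\sqrt s-\sqrt{p_t}\|_2^2\le2\eta$, Cauchy–Schwarz gives $\mathbb E\int_\Omega\sqrt{p_ts}\le4\eta$. By joint concavity,
$$\int\sqrt{pq'}\ge\mathbb E\int\sqrt{p_ts'}\ge1-5\eta.$$

Put $u=q+\eta^2p$ and $b=\int\sqrt{pq}$. Since $(1-\gamma)q+\gamma s'\le u$,
$$\sqrt{q_s}\ge\sqrt{(1-\gamma)q}+\frac{\gamma s'}{2\sqrt u}.$$
Moreover $q'\sqrt{p/u}\ge2\sqrt{pq'}-\sqrt{pu}$, $\int\sqrt{pu}\le b+\eta$, and $\sqrt{1-\gamma}\ge1-\gamma/2-\gamma^2/2$. Therefore
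$$\mathbb E\int\sqrt{pq_s}\ge\Big(1-\frac\gamma2-\frac{\gamma^2}2\Big)b+\gamma(1-5\eta)-\frac\gamma2(b+\eta)\ge(1-\gamma)b+\gamma(1-6\eta).$$
This is (3). ∎

### B.3 Proof of Theorem 4

Keep the parameters of part (a) above, and define $v$ by $(2\pi)^{-d/2}v^{-1/2}=Ke^{-m_2-V_0}$.

*A comparison mixture.* Let $F$ be the event that $M\le m_1$ and $G(a_t)\le0$. By Jensen's inequality, $\mathbb Ee^{G(a_t)/2}\le p[e^{G/2}]$, so (5) gives $\mathbb P(F)\ge1-2\eta$. Since $\kappa\le d/\varepsilon$, we have $e^t\ge\kappa$ and hence $B_t\succeq\kappa\alpha I$. Thus $s\in\mathcal A_v$ on $F$.

Let $\bar q=\mathbb E[s\mid F]$. Joint convexity and $\mathbb E[p_t\mid F]\le p/\mathbb P(F)$ give
$$\mathrm{KL}(\bar q\|p)\le\frac\eta{1-2\eta}+\log\frac1{1-2\eta}\le5\eta.$$
Since $\bar q[\log(q^k/p)]\le\mathrm{KL}(\bar q\|p)$, the oracle satisfies $s_{k+1}[\log(q^k/p)]\le6\eta$.

*An envelope.* Let $\mathcal N(a,\Sigma)\in\mathcal A_v$ and $z=a+\Sigma^{1/2}\xi$. Smoothness and $|\nabla V(a)|^2\le2\kappa\alpha(V(a)-V_0)$ give
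$$V(z)-V_0\le2(V(a)-V_0)+\kappa\alpha|z-a|^2\le2m_2+|\xi|^2.$$
So every member of $\mathcal A_v$ is at most $\bar s:=Ke^{-V_0-(V-V_0)/2}$. The quadratic bounds on $V$ at its minimum also give $p\le\kappa^{d/2}s_1$ and $\mathrm{KL}(s_1\|p)\le\kappa d$.

*Telescoping.* Let $Q_k=s_1+\dots+s_k$ and $\Phi_k=\int Q_k\log(Q_k/p)=k\,\mathrm{KL}(q^k\|p)+k\log k$. By convexity of $u\log u$,
$$\Phi_{k+1}-\Phi_k\le1+s_{k+1}\Big[\log\frac{Q_{k+1}}p\Big]\le1+\log k+6\eta+\int\bar s\log\frac{Q_{k+1}}{Q_k}.$$
Sum over $k<T$, using $1+\log k\le(k+1)\log(k+1)-k\log k$:
$$\mathrm{KL}(q^T\|p)\le6\eta+\frac1T\Big(\kappa d+\int\bar s\log\frac{Q_T}{s_1}\Big).$$
Here $Q_T/s_1\le2TK\kappa^{d/2}e^{(V-V_0)/2}$. By $u/2\le e^{u/4}$ and (4), the integral is at most $4^dK\log(6TK\kappa^{d/2})$. By (8), the last term of the display is at most $\eta$ once $T\ge(C\kappa d/\varepsilon)^{d/4+6\sqrt d}$ with $C$ large enough. ∎

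### B.4 Proof of Theorem 5

Write $n=d-1$, $z=(x,y)\in\mathbb R^n\times\mathbb R$ and $\eta=\varepsilon/d$. Then $\eta\ge e^{-\sqrt d}$, and we take $d$ large throughout. Universal constants $C_0\ge4$ and $C_1\ge1$ will be chosen below, and $\varepsilon_0=C_1^{-2}$. Set
$$\text{(a)}\ \ b=C_1\sqrt\varepsilon,\ \ r=\lceil dL/\kappa\rceil;\qquad\qquad\text{(b)}\ \ b=C_1\varepsilon,\ \ r=1.$$
In both cases put
$$\tau=C_0b\sqrt r,\qquad\rho=\sqrt{\tau n},\qquad m=\lceil2/\sqrt\tau\rceil+1.$$
Then $\varepsilon\le b\le1$, $\tau\ge\varepsilon$ and $r\le d^{3/2}$. We will rule out mixtures with at most
$$T_0=\big(c_0d/(\tau L)\big)^{d/2}$$
components, for a small universal $c_0$. Substituting $\tau$ gives both stated bounds, since $r\le2dL/\kappa$ in case (a). The constants $c,C,c_0,c_1,c_2$ below do not depend on $C_0$ or $C_1$.

**Step 1: a random function.** Draw groups $\Pi_1,\dots,\Pi_r$ of $m^n$ points each. All points are independent and uniform in the ball of radius $m\rho$ about the origin of $\mathbb R^n$. Define
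$$\ell_v(x)=\frac{\rho^2-|x-v|^2}{2\tau},\qquad g_i(x)=\max_{\lambda\ge0,\ \sum_v\lambda_v\le1}\ \sum_{v\in\Pi_i}\Big(\lambda_v\ell_v(x)-\frac{\lambda_v^2}2\Big),$$
$$Y(x)=r^{-1/2}\sum_{i=1}^r\big(g_i(x)-\mathbb Eg_1(0)\big).$$
As a function of the vector $(\ell_v)$, the maximum is the conjugate of a 1-strongly convex function. Its gradient is therefore the maximizer $\lambda$, and is 1-Lipschitz. Also $\lambda_v=0$ whenever $\ell_v\le0$. We record three consequences.

- $g_i(x)$ is nonnegative, depends only on the points within distance $\rho$ of $x$, and cannot decrease when a point is added.
- $g_i$ is $\rho/\tau$-Lipschitz. So $Y$ has Lipschitz constant at most $\sqrt{rn/\tau}\le\eta^{-3/2}$.
- $g_i+|x|^2/(2\tau)$ is a maximum of convex functions. So $bY+|x|^2/8$ is convex.

If $|x|\le2\sqrt n$, the ball of radius $\rho$ about $x$ lies inside the sampling ball. The $g_i(x)$ are then i.i.d., with a law that does not depend on $x$. For $u\ge0$, the expected number of $v\in\Pi_i$ with $\ell_v(x)\ge u$ is $(1-2u/n)_+^{n/2}\le e^{-u}$. A point with $\ell_v(x)\ge3/2$ forces $g_i(x)\ge1$. Hence
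$$\mathbb P(g_i(x)=0)\ge\tfrac14,\qquad\mathbb P(g_i(x)\ge1)\ge c,\qquad\mathbb P(g_i(x)>u)\le e^{-u}.\tag{9}$$

For a random variable $X\ge0$ and $\lambda\ge0$, the inequality $e^{-u}\le1-u+u^2/2$ gives the one-sided bound of [25]:
$$\mathbb Ee^{-\lambda(X-\mathbb EX)}\le e^{\lambda^2\mathbb EX^2/2}.\tag{10}$$
By (9) and (10), for $|x|\le2\sqrt n$ the centered variable $Y(x)$ satisfies
$$\mathbb EY(x)^2\ge c,\qquad\mathbb EY(x)^4\le C,\qquad\mathbb Ee^{-\lambda Y(x)}\le e^{\lambda^2}\quad(\lambda\ge0).\tag{11}$$

**Step 2: curvature.** We show that in case (a), with probability at least $1-e^{-d}$,
$$\nabla^2(bY)\preceq\tfrac\kappa4I\quad\text{almost everywhere on }\mathbb R^n.\tag{12}$$
The gradient of $Y$ is locally Lipschitz. The smoothness of the maximum and the concavity of each $\ell_v$ give
$$\nabla^2(bY)(x)\preceq\frac b{\sqrt r\,\tau^2}\sum_{v:\,|x-v|\le\rho}(x-v)(x-v)^\top,\tag{13}$$
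where the sum runs over all groups. It is empty if $|x|>(m+1)\rho$.

Let $\rho'=\rho(1+1/n)$ and
$$\Lambda(x')=\sum_{v:\,|x'-v|\le\rho'}\Big(I+\frac n{\rho'^2}(x'-v)(x'-v)^\top\Big).$$
If $|x-x'|\le\rho/n$, the sum in (13) is at most $(2\rho'^2/n)\Lambda(x')\preceq8\tau\Lambda(x')$.

Fix $x'$ and a unit vector $\theta$. For $u$ uniform in the unit ball, the moments of $n\langle\theta,u\rangle^2$ are at most those of a $\chi^2_1$ variable. Thus $\mathbb Ee^{(1+n\langle\theta,u\rangle^2)/4}\le e^{1/4}\sqrt2<2$. The ball of radius $\rho'$ has at most $e\,m^{-n}$ times the volume of the sampling ball, so
$$\mathbb Ee^{\theta^\top\Lambda(x')\theta/4}\le(1+e\,m^{-n})^{rm^n}\le e^{3r}.$$

Let $x'$ range over a $(\rho/n)$-net of the ball of radius $(m+1)\rho$, and $\theta$ over a $1/4$-net of the sphere. Since $m\le4/\sqrt\varepsilon$, there are at most $e^{CnL}$ pairs. By Markov's inequality and a union bound, $\|\Lambda(x')\|\le C(r+nL)$ on the whole net with probability at least $1-e^{-d}$. Then (13) is at most
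$$\frac{C(r+nL)}{C_0r}I\preceq\frac{C(1+\kappa)}{C_0}I.$$
Choosing $C_0$ large proves (12).

**Step 3: a test that small mixtures cannot pass.** Let $\varphi:\mathbb R^d\to[0,1]$ be determined by the point configuration. Call it *admissible* if:

- it is $\eta^{-2}$-Lipschitz and vanishes for $|z|\ge d$;
- $\varphi(x,y)$ depends only on the points within distance $\rho$ of $x$, and cannot increase when a point is added.

Write $\bar\varphi=\mathbb E\varphi$.

*Claim.* Fix an admissible $\varphi$. With probability at least $1-e^{-d}$, for every mixture $q$ of at most $T_0$ members of $\mathcal A$ there is a set $E\subset\mathbb R^n$ with
$$\nu(E)\le e^{-d/2},\qquad q[\varphi\,1_{x\notin E}]\le q[\bar\varphi]+4\eta.\tag{14}$$

*Proof.* Let $\zeta=e^{-10L}$ and $D^2=80\tau L$. Fix one center $\tilde s$ of the cover of $\mathcal A$. Call $x$ *heavy* if the $x$-marginal of $\tilde s$ gives mass more than $\zeta$ to the closed ball of radius $D$ about $x$. A maximal disjoint family of such balls has fewer than $1/\zeta$ members. So the heavy points are covered by at most $1/\zeta$ balls of radius $2D$.

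Let $s^\circ$ be the restriction of $\tilde s$ to the points whose $x$ is not heavy, and let $F=s^\circ[\varphi]$. Deleting a point $v$ increases $F$ by an amount between $0$ and $h(v):=s^\circ(|x-v|\le\rho)$. Reveal the points one at a time. Each increment of the Doob martingale of $F$ then has the form $-(X-\mathbb E[X\mid\text{past}])$, with $0\le X\le h(v)$. Applying (10) conditionally gives
$$\mathbb P(F>\mathbb EF+\eta)\le e^{-\eta^2/(2\sigma^2)},\qquad\sigma^2=rm^n\,\mathbb Eh(v)^2.$$

Two balls of radius $\rho$ centered at $x$ and $x'$ intersect inside a ball of radius $(\rho^2-|x-x'|^2/4)_+^{1/2}$. The relative volume of their intersection is therefore at most $e^{-|x-x'|^2/(8\tau)}$. Splitting according to whether $|x-x'|\le D$, we get
$$\sigma^2\le r\iint e^{-|x-x'|^2/(8\tau)}\,\mathrm ds^\circ\,\mathrm ds^\circ\le r\big(\zeta+e^{-D^2/(8\tau)}\big)=2r\zeta.$$
Since $\zeta=(\eta/(2+P))^{10}$ and $r\le\eta^{-2}$, we have $\eta^2/(4r\zeta)\ge P+d$. So with probability at least $1-e^{-d}$, every center satisfies $s^\circ[\varphi]\le\tilde s[\bar\varphi]+\eta$.

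Now let $s\in\mathcal A$ have center $\tilde s$. Choose a $1/D$-Lipschitz function $\psi(x)\in[0,1]$ that vanishes on the balls of radius $2D$ and equals one outside the concentric balls of radius $3D$. Then $\psi\varphi$ is $2\eta^{-2}$-Lipschitz and $\operatorname{dist}(s,\tilde s)\le\eta^3$, so
$$s[\psi\varphi]\le\tilde s[\psi\varphi]+2\eta\le s^\circ[\varphi]+2\eta\le\tilde s[\bar\varphi]+3\eta\le s[\bar\varphi]+4\eta.$$
Let $E$ be the union of the balls of radius $3D$ over all components of $q$. Averaging over the components proves the second part of (14).

A ball of radius $3D$ has Gaussian measure at most $(9eD^2/n)^{n/2}$. Since $d/(\tau L)\le e^L$, for small $c_0$ we obtain
$$\nu(E)\le T_0\,e^{10L}\,(720e\,\tau L/n)^{n/2}\le e^{11L-n}\le e^{-d/2}.\qquad\square$$

For any $0\le\psi\le1$, the triangle inequality in $L^2$ gives $|\sqrt{q[\psi]}-\sqrt{p[\psi]}|\le\sqrt{2H^2(q,p)}$. Apply this to $\varphi1_{x\notin E}$ and to $\bar\varphi$. If (14) holds, $p(x\in E)\le\eta$ and $H^2(q,p)\le\varepsilon$, then
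$$\sqrt{p[\varphi]}\le\sqrt{p[\bar\varphi]}+3\sqrt\eta+2\sqrt{2\varepsilon}.$$
It therefore remains to find a configuration satisfying the Claim, and a posterior $p$, such that
$$\sqrt{p[\varphi]}-\sqrt{p[\bar\varphi]}\ge6\sqrt\varepsilon,\qquad p(x\in E)\le\eta\ \text{ whenever }\nu(E)\le e^{-d/2}.\tag{15}$$

**Step 4: part (a).** Let $w=e^{-bY(x)}$, $Z=\nu[w]$ and $p=w\nu/Z$ on $\mathbb R^d$. Under (12), the Hessian of $-\log p$ lies between $\frac34I$ and $(1+\frac\kappa4)I\preceq\frac{3\kappa}4I$. So $p\in\mathcal P_\kappa$. The function
$$\varphi(z)=\frac{\chi(z)}{1+e^{Y(x)}},\qquad\chi(z)=\min\{1,(2\sqrt n-|z|)_+\},$$
is admissible, and $\nu[\chi]\ge1/2$. Put $X=\nu[w(\varphi-\bar\varphi)]$ and $W=\nu[w^2]$. Then $|X|\le Z\le\sqrt W$.

Write $Y_0=Y(0)$, and let $Y_0'$ be an independent copy. By (11), for some $C$ we have $\mathbb E[(Y_0-Y_0')^2;\ |Y_0|,|Y_0'|\le C]\ge c$. The functions $e^{-bu}$ and $1/(1+e^u)$ are decreasing, with slopes at most $-cb$ and $-c$ on $[-C,C]$. Expressing the covariance through the independent copy gives
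$$\mathbb EX=\nu[\chi]\operatorname{Cov}\Big(e^{-bY_0},\frac1{1+e^{Y_0}}\Big)\ge c_1b.$$
Also $Y\ge-\sqrt r$ everywhere and $\nu(|x|>2\sqrt n)\le e^{-n/2}$. So (11) gives $\mathbb EW\le e^4+e^{2\sqrt r-n/2}\le C$.

The event that (12) or the Claim fails has probability at most $2e^{-d}$. By Cauchy–Schwarz, it contributes at most $Ce^{-d/2}\le c_1b/2$ to $\mathbb EX$. Hence, for a small universal $c_2$, the variable $X-c_2b(1+W)$ has positive integral over the complementary event. Some configuration therefore satisfies (12), the Claim, and
$$X\ge c_2b(1+W)\ge2c_2b\sqrt W.$$
For this configuration $p[\varphi]-p[\bar\varphi]=X/Z\ge2c_2b$, so
$$\sqrt{p[\varphi]}-\sqrt{p[\bar\varphi]}\ge c_2C_1\sqrt\varepsilon.$$
Since $Z\ge X$, we also have $p(x\in E)\le\sqrt{W\nu(E)}/Z\le e^{-d/4}/(2c_2b)\le\eta$. Taking $C_1\ge6/c_2$ proves (15).

**Step 5: part (b).** Use the coordinates $x$ and $u=y-|x|^2/8$, which have unit Jacobian. Let $p_0$ be the law under which $x$ is standard Gaussian and $u$ is an independent standard exponential. Put $w=1_{u\ge bg_1(x)}$, $Z=p_0[w]$ and $p=wp_0/Z$. Then
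$$p(x,y)\propto e^{-3|x|^2/8-y}\ 1\{y\ge|x|^2/8+bg_1(x)\}.$$
The set in the indicator is convex by Step 1, so $p\in\mathcal P_\infty$. The function
$$\varphi(z)=\min\{1,(2\sqrt n-|x|)_+\}\ (1-|u|/b)_+\ (1-g_1(x))_+$$
is admissible. Put $X=p_0[w(\varphi-\bar\varphi)]$, so that $|X|\le Z\le1$.

Fix $|x|\le2\sqrt n$ and $0<u<b$. Both $w$ and $(1-g_1(x))_+$ are nonincreasing functions of $g_1(x)$. Both equal one if $g_1(x)=0$, and zero if $g_1(x)\ge1$. By (9), their covariance is at least $c$. Integrating against $p_0$ gives $\mathbb EX\ge c_1b$.

Some configuration therefore satisfies both the Claim and $X\ge c_1b/2$. Since $p[\bar\varphi]\le p[\varphi]\le b/Z$,
$$\sqrt{p[\varphi]}-\sqrt{p[\bar\varphi]}\ge\frac{X/Z}{2\sqrt{b/Z}}\ge\frac{c_1}4\sqrt{C_1\varepsilon}.$$
Also $p(x\in E)\le\nu(E)/X\le\eta$. Taking $C_1\ge(24/c_1)^2$ proves (15). ∎

### B.5 Proof of Corollary 6

Let $\eta=\varepsilon/d$, and note that $\operatorname{dist}\le W_1$.

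*Gaussians.* If some direction has standard deviation above $d\eta^{-3}$, the ball of radius $d$ has mass at most $\eta^3$. By Chebyshev's inequality, the same holds if all standard deviations are at most $d\eta^{-3}$ and the mean has norm above $\eta^{-C}$. All these Gaussians are within $\eta^3$ of one distant point mass.

For the remaining ones, use
$$W_1\big(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma')\big)\le|a-a'|+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F.$$
A net in $(a,\Sigma^{1/2})$ gives $P\le Cd^2\log(1/\eta)$.

*Product densities.* Clipping each coordinate to $[-d,d]$ does not change any integral in the definition of $\operatorname{dist}$. A probability measure on $[-d,d]$ is within $W_1$ distance $Cd/k$ of a uniform measure on $k$ points, chosen with repetition from a regular grid of $k$ points. Take $k=\lceil Cd^2\eta^{-3}\rceil$ and couple coordinatewise. This gives $P\le dk\log k\le\eta^{-C}$.

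In both cases $L\le C\log(d/\varepsilon)$, so Theorem 5 gives the lower bounds in the table. For the upper bounds, apply Theorem 3 at accuracy $\varepsilon/2$. Initially $H^2\le1$, and the Gaussian $s_1$ of Section B.3 has KL divergence at most $\kappa d$. In the range of the table, the term $6\sqrt d$ and the factor $\log(2f(q^0)/\varepsilon)$ are absorbed into $C^d$.

The formula for $\log T^\star$ follows directly when $\kappa\le d$. When $\kappa>d$, use $\mathcal P_d\subset\mathcal P_\kappa\subset\mathcal P_\infty$ together with Theorems 5(a) and 3(b). ∎
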